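\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\eps{\epsilon}
\newcommand\bl{{\bf l}}
\newcommand\bp{{\bf p}}
\newcommand\bu{{\bf u}}
\newcommand\bv{{\bf v}}
\newcommand\bx{{\bf x}}
\newcommand\err{\operatorname{err}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\title{Sharp Bounds for Topic Recovery by Rank-One Downdate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Rank-one downdate (R1D) is a greedy method for nonnegative matrix
factorization introduced by Biggs, Ghodsi and Vavasis in 2008. They proved
that the maximizer of its objective function identifies a topic, with
relative error $\alpha$, in an $\eps$-separable corpus with $m$ terms and $t$
topics. Their theorem needs $\eps=O(\sqrt\alpha/(tm^{3/2}))$ and Zipf document
lengths ranging beyond $t^4m^6/\alpha^2$. We prove that $\eps$ may be as large
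as $(1-o(1))\sqrt{8\alpha/3}/m$ for small $\alpha$, and that this is best
possible, including the constant. The lengths may be arbitrary: a
length-weighted mean of order $m/\alpha$ suffices, and this order is also best
possible. The maximizer is guaranteed to overlap a topic when $m\eps<2/3$, but
not when $m\eps>2/3$. We also settle two questions of those authors. Their
theorem holds for power-law lengths exactly when the exponent is at most $3$.
It fails for their heuristic; yet if the inner loop is stopped after one pass,
the heuristic finds all $t$ topics when $m\eps<\sqrt3-1$.
\end{abstract}

\section{Topics as Rank-One Submatrices}

Documents on a common subject use their terms in similar proportions, so they
form a nearly rank-one submatrix of the term-document matrix. Papadimitriou et
al.\ \cite{PRTV} used this fact to explain the success of latent semantic
indexing. It also underlies the use of nonnegative matrix factorization (NMF)
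on text, following Lee and Seung \cite{LS}. Biggs, Ghodsi and Vavasis
\cite{BGV} turned it into an NMF algorithm, R1D, which repeatedly removes a
submatrix that scores well under a certain objective function.

Their main result \cite[Theorem 2]{BGV} says that the best-scoring submatrix
agrees with one topic up to a relative error $\alpha$. It assumes that a topic
uses each term outside its own vocabulary with probability at most $\eps$, and
that document lengths follow the Zipf law on $\{1,\ldots,L-1\}$. With $m$
terms and $t$ topics, their conditions imply
\[
\eps\le \frac{\sqrt\alpha}{3000\,t\,m^{3/2}},\qquad
L\ge \frac{t^4m^6}{\alpha^2}.
\]
They also require $\eps$ to be smaller than the probability of every term in a
topic's own vocabulary.

We determine how much this objective function can really tolerate. Our
conditions involve neither $t$, nor the smallest term or topic probability,
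nor the number of documents. Section~\ref{sec:algo} recalls R1D, and
Section~\ref{sec:related} discusses later work. The main theorem is in
Section~\ref{sec:main}. Section~\ref{sec:sharp} shows that it is sharp and
locates the point at which the objective breaks down. The remaining sections
answer two questions from the conclusions of \cite{BGV}:
Section~\ref{sec:power} treats power-law lengths, and Section~\ref{sec:heur}
treats the heuristic that is run in place of exact maximization.

\section{The Objective Function and the Algorithm}
\label{sec:algo}

This section summarizes material from \cite{BGV}. Let $A$ be a nonnegative
$m\times n$ matrix, let $[m]=\{1,\ldots,m\}$, and let $A(M,N)$ be the
submatrix with rows $M$ and columns $N$. Write $r(X)$ for the Frobenius
distance from $X$ to the matrices of rank at most one. Given $\gamma>1$, the
objective function is
\begin{align}
f_A(M,N)&=\|A(M,N)\|_F^2-\gamma\, r(A(M,N))^2\nonumber\\
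&=\gamma\|A(M,N)\|_2^2-(\gamma-1)\|A(M,N)\|_F^2. \label{eq:f}
\end{align}
As in \cite{BGV}, we take $\gamma=4$ unless stated otherwise. Note that
$f_A(M,N)\le\|A(M,N)\|_2^2$, and that
\begin{equation}
f_A(M,N)\ge0\quad\mbox{implies}\quad
\|A(M,N)\|_F^2\le\frac{\gamma}{\gamma-1}\|A\|_2^2. \label{eq:stable}
\end{equation}

For a unit vector $\bu$, define the {\em contribution} of a vector $\bx$ by
\[
g(\bx,\bu)=\gamma(\bx^T\bu)^2-(\gamma-1)\|\bx\|^2\le\|\bx\|^2 .
\]
For nonnegative vectors, it is positive exactly when $\bx\ne0$ and the angle
between $\bx$ and $\bu$ is less than $\arcsin(\gamma^{-1/2})$. By
\eqref{eq:f},
\begin{equation}
f_A(M,N)=\max_{\|\bu\|=1}\sum_{j\in N}g(A(M,j),\bu)
=\max_{\|\bv\|=1}\sum_{i\in M}g(A(i,N)^T,\bv), \label{eq:sep}
\end{equation}
and the maxima are attained at dominant singular vectors of $A(M,N)$. These
may be taken nonnegative.

The heuristic {\tt ApproxRankOneSubmatrix} starts with $M=[m]$ and with $\bu$
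proportional to a column of greatest norm, called the {\em seed}. It repeats
the following {\em pass} until nothing changes.
\begin{itemize}
\item[$\langle1\rangle$] Set $N=\{j:g(A(M,j),\bu)>0\}$, and let $\bv$ be the
unit vector along $A(M,N)^T\bu$.
\item[$\langle2\rangle$] Set $M=\{i:g(A(i,N)^T,\bv)>0\}$, and write
$A(M,N)\bv=\sigma\bu$ with $\|\bu\|=1$.
\end{itemize}
A {\em round} of R1D calls this routine, appends $\bu$ and $\sigma\bv$ (padded
with zeros) to the factors $W$ and $H$, and sets $A(M,N)=0$.

\section{Related Work}
\label{sec:related}

To our knowledge, \cite[Theorem 2]{BGV} has remained the best guarantee for
\eqref{eq:f} on a text model. The closest later work is that of Doan and
Vavasis \cite{DV1,DV2}. They replace \eqref{eq:f} by convex programs and prove
recovery of rank-one blocks planted in additive random noise. Those theorems
concern a different optimizer and a different noise model.

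Another line of work estimates the topic distributions directly. Arora, Ge and
Moitra \cite{AGM} assume anchor words, and Bansal, Bhattacharyya and Kannan
\cite{BBK} assume the weaker catchword condition. Anandkumar, Hsu and Kakade
\cite{AHK} use moments and need only three words per document. Cirkovic and
Wang \cite{CW} study estimation under heavy-tailed lengths. These methods
cover situations that we do not, such as mixed topics or very short documents,
but they say nothing about which submatrix maximizes \eqref{eq:f}. Our
negative results are therefore limits of R1D and its objective, and not of
topic modeling in general.

From \cite{BGV} we borrow the use of \eqref{eq:sep} to test whether rows or
columns should be added, and the device of setting aside documents that are
far from their means. The new ingredients are a counting inequality that makes
the topics compete for the $m$ terms, and a reduction to a $2\times2$ matrix
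that preserves the leading constant. The one-pass method of
Section~\ref{sec:heur} clusters columns by angle and fits each cluster by a
rank-one matrix. Liu and Tan \cite{LT} analyze this strategy for data lying in
separated circular cones.

\section{Behavior of the maximizer on a nearly separable corpus}
\label{sec:main}

We use the text model of \cite{BGV}. Topic $k\in[t]$ is a probability vector
$\bp_k$ on the $m$ terms. The topics are {\em $\eps$-separable} if there are
disjoint sets $T_1,\ldots,T_t\subset[m]$ with $\bp_k(i)\le\eps$ for
$i\notin T_k$. These sets need not cover $[m]$. The $n$ documents are
partitioned by topic into $D_1,\ldots,D_t$. Document $j\in D_k$ consists of
$l_j\ge1$ words drawn from $\bp_k$, all draws being independent, and $A(i,j)$
counts the occurrences of term $i$ in document $j$.

In this section the partition and the lengths $\bl=(l_1,\ldots,l_n)$ are
arbitrary; if they are random, we condition on them. Only two parameters
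matter:
\[
\delta=m\eps,\qquad \bar l=\sum_j l_j^2\Big/\sum_j l_j .
\]
The {\em mass} of a set $Q$ of positions is
$\mu_A(Q)=\sum_{(i,j)\in Q}A(i,j)^2$. The error measure of \cite{BGV} is
\[
\err_k(M,N)=\frac{\mu_A\big((M\times N)\bigtriangleup(T_k\times D_k)\big)}
{\mu_A(M\times N)},
\]
where $\bigtriangleup$ is symmetric difference. We call $T_k\times D_k$ the
$k$th {\em block}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Suppose the
topics are $\eps$-separable with $\delta=m\eps\le1/3$. Let $\xi\ge1$ and
$\bar l\ge C\xi^2m$. Then, with probability at least $1-\exp(-\xi^2)$, for
every maximizer $(M,N)$ of $f_A$ there is a topic $k$ such that
\[
\sqrt{\err_k(M,N)}\;\le\;\sqrt{\frac38}\cdot\frac{\delta}{1-2\delta}
+C\xi\sqrt{\frac m{\bar l}} .
\]
\end{theorem}

In particular, for $0<\alpha\le3/8$, the conclusion $\err_k\le\alpha$ of
\cite{BGV} holds with probability tending to $1$ as $\bar l/m\to\infty$,
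provided that
\begin{equation}
\eps<\frac{1}{m\big(2+\sqrt{3/(8\alpha)}\big)}. \label{eq:eps}
\end{equation}
If $\eps$ is at most a fixed fraction of this bound, then $\bar l$ of order
$\xi^2m/\alpha$ is enough.

The proof works mostly with the mean $B$ of $A$, whose columns are
$B(:,j)=l_j\bp_k$ for $j\in D_k$. It has the following steps.
\begin{itemize}
\item Lemma~\ref{lem:count} bounds the lengths of the documents on a set of
topics by the number of terms that those topics own.
\item Lemma~\ref{lem:noise} shows that a maximizer for $A$ is nearly optimal
for $B$.
\item Lemma~\ref{lem:dom} finds a topic that dominates any such pair.
\item Lemmas~\ref{lem:corner}, \ref{lem:side} and \ref{lem:miss} bound the
selected mass that shares neither rows nor columns with that topic, the mass
alongside its block, and the part of the block that was missed.
\item Lemma~\ref{lem:total} adds these bounds, after which we return from $B$
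to $A$.
\end{itemize}
In this section $O(\cdot)$ hides only absolute constants. Put
\[
E=A-B,\qquad \sigma_*=\max_k\|B(:,D_k)\|_F,\qquad
\rho=\frac{\delta}{2(1-\delta)} .
\]
For a set $S$ of topics, $T_S$ and $D_S$ denote the corresponding unions.

\begin{lemma}\label{lem:count}
Let $\delta<1$, and suppose $\|B(M\cap T_k,N\cap D_k)\|_F\le q$ for all
$k\in S$. Then
\[
(1-\delta)\|\bl(N\cap D_S)\|\le\sigma_*\sqrt{|T_S-M|}+q\sqrt{|T_S\cap M|}.
\]
\end{lemma}

\begin{proof}
The entries of $\bp_k$ on $T_k$ sum to at least $1-\delta$. Split this sum
according to membership in $M$, apply Cauchy--Schwarz to each part, and
multiply by $\|\bl(N\cap D_k)\|$. This proves the case $S=\{k\}$. The general
case follows from the triangle inequality in ${\bf R}^S$, because the $T_k$
are disjoint.
\end{proof}

Taking $M=\emptyset$ and $N=[n]$ gives
\begin{equation}
(1-\delta)\|\bl(D_S)\|\le\sigma_*\sqrt{|T_S|}. \label{eq:len}
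\end{equation}

We next estimate the noise. We have ${\mathbb E}\|E\|_F^2\le\sum_jl_j$, and
changing one word changes $\|E\|_F$ by at most $\sqrt2$. McDiarmid's
inequality \cite{McD} says that a function of independent variables, with
differences bounded by $c_i$, exceeds its mean by $x$ with probability at most
$\exp(-2x^2/\sum c_i^2)$. Hence
\begin{equation}
\Pr\Big[\|E\|_F>(1+\xi)\big(\textstyle\sum_jl_j\big)^{1/2}\Big]\le\exp(-\xi^2).
\label{eq:mcd}
\end{equation}
Let $\nu=\|E\|_F/\sigma_*$. If $\delta\le2/3$ and $\xi\ge1$, then
\eqref{eq:len} with $S=[t]$ shows that, with probability at least
$1-\exp(-\xi^2)$,
\begin{equation}
\nu\le6\xi\sqrt{m/\bar l}. \label{eq:nu}
\end{equation}

The rest of the proof is deterministic. We divide $A,B,E,\bl$ by $\sigma_*$,
so that $\sigma_*=1$. By \eqref{eq:len},
\[
\mu_B\big(([m]-T_S)\times D_S\big)\le
\frac{\eps^2(m-|T_S|)\,|T_S|}{(1-\delta)^2}\le\rho^2 .
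\]
The choices $S=\{k\}$ and $S=[t]-\{k\}$ yield
\begin{equation}
\|B([m]-T_k,D_k)\|_F\le\rho,\qquad \|B(T_k,[n]-D_k)\|_F\le\rho.
\label{eq:sides}
\end{equation}
Similarly,
\begin{equation}
\mbox{the $B$-mass outside all blocks is at most }
m\eps^2\|\bl\|^2\le4\rho^2. \label{eq:off}
\end{equation}

\begin{lemma}\label{lem:noise}
Let $\delta\le2/3$ and $\nu\le1$, and let $(M,N)$ maximize $f_A$. Then
\[
f_B(M,N)\ge\max f_B-O(\nu),\qquad
1-O(\nu)\le f_A(M,N)\le\mu_A(M\times N)=O(1).
\]
Moreover, $\max f_B\ge1$.
\end{lemma}

\begin{proof}
By \eqref{eq:off}, $\|B\|_2\le1+2\rho\le3$, so $\|A\|_2\le4$. The Frobenius
norm and $r(\cdot)$ are both $1$-Lipschitz. By \eqref{eq:stable}, on any pair
where $f_A$ or $f_B$ is nonnegative, both submatrices have Frobenius norm
$O(1)$, and so $|f_A-f_B|=O(\nu)$ there. This applies to the maximizers of
both functions. Finally, $f_B([m],D_k)=\|B(:,D_k)\|_F^2$, which is $1$ for
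some $k$.
\end{proof}

The next five lemmas concern a fixed pair $(M,N)$ that satisfies the following
assumption.

\medskip
\noindent{\bf Assumption N.} $\delta\le1/3$ and $f_B(M,N)\ge\max f_B-0.01$.
\medskip

Thus $\rho\le1/4$ and $f_B(M,N)\ge0.99$. Let $X=B(M,N)$, let $r=r(X)$, and let
$(\sigma,\bu,\bv)$ be a nonnegative dominant singular triple of $X$. A topic
$k$ splits $X$ into four parts, whose norms are
\[
\begin{array}{ll}
a=\|B(M\cap T_k,N\cap D_k)\|_F,\quad & b=\|B(M\cap T_k,N-D_k)\|_F,\\[2pt]
c=\|B(M-T_k,N\cap D_k)\|_F, & d=\|B(M-T_k,N-D_k)\|_F.
\end{array}
\]
By \eqref{eq:sides}, $b,c\le\rho$.

\begin{lemma}\label{lem:dom}
There is a topic $k$ with $\|\bu(M\cap T_k)\|^2>1/2$. For this topic, the
columns of $N\cap D_k$ contribute at least $0.8$ to $f_B(M,N)$ in
\eqref{eq:sep}, and $a^2\ge0.74$.
\end{lemma}

\begin{proof}
Let $I\subset M$ satisfy $U=\|\bu(I)\|^2\le1/2$. For any $\bx$,
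Cauchy--Schwarz gives
\[
(\bx^T\bu)^2\le\big(\tfrac43U+\tfrac23(1-U)\big)
\big(\tfrac34\|\bx(I)\|^2+\tfrac32\|\bx(M-I)\|^2\big).
\]
The first factor is at most $1$, so
\begin{equation}
g(\bx,\bu)\le3\|\bx(M-I)\|^2. \label{eq:half}
\end{equation}
Suppose no topic has the stated property. For each $k$, apply \eqref{eq:half}
with $I=M\cap T_k$ to the columns on topic $k$. Then \eqref{eq:off} gives
$f_B(M,N)\le12\rho^2\le3/4$, a contradiction.

Now fix such a topic $k$ and use \eqref{eq:half} with $I=M-T_k$. The columns
outside $D_k$ contribute at most $3b^2\le3/16$. The others therefore
contribute at least $0.8025$. They also contribute at most
$a^2+c^2\le a^2+1/16$.
\end{proof}

Fix this $k$, and let $h^2=\mu_B(T_k\times D_k)-a^2$ be the mass missed. We
compare $(M,N)$ with three {\em competitors},
\[
([m],D_k),\qquad (M,N\cup D_k),\qquad (M\cup T_k,N).
\]
Let $\zeta$ be the largest amount by which a competitor increases $f_B$, or
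$0$ if none does. Then $0\le\zeta\le0.01$. The first competitor has value at
least $a^2+h^2+c^2$, while $f_B(M,N)=a^2+b^2+c^2+d^2-4r^2$. Hence
\begin{equation}
h^2+4r^2\le b^2+d^2+\zeta. \label{eq:first}
\end{equation}

\begin{lemma}\label{lem:corner}
We have $d^2\le2.1\rho^2+O(\zeta)$ and $\frac32d^2-2r^2\le29\rho^4+O(\zeta)$.
\end{lemma}

\begin{proof}
On the columns $N-D_k$, the matrix $\sigma\bu\bv^T$ has no more mass in the
rows $M-T_k$ than in the rows $M\cap T_k$, by Lemma~\ref{lem:dom}. Its
distance from $X$ is $r$, so $d\le b+\sqrt2\,r$. Substituting in
\eqref{eq:first} and using $b\le1/4$ gives $2r^2-r/\sqrt2\le0.135$. Therefore
$r<1/2$.

Let $Y=\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$. Replacing
submatrices by their Frobenius norms preserves the Frobenius norm and cannot
decrease the $2$-norm. Thus the smaller singular value satisfies
$\sigma_2(Y)\le r$. Since $Y$ is within $\rho$ of its diagonal in the
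$2$-norm,
\[
\min(a,d)\le r+\rho<3/4<a .
\]
So $d<a$, and $\sigma_1(Y)\le a+\rho$. Now
$ad-bc\le\sigma_1(Y)\sigma_2(Y)\le(a+\rho)r$, whence
\begin{equation}
d\le r+\eta,\qquad\mbox{where }\ \eta=\rho(\rho+r)/a\le0.3(\rho+r).
\label{eq:eta}
\end{equation}
By Cauchy--Schwarz and \eqref{eq:first},
\[
d^2\le1.6\,(1.3r^2+0.3\rho^2)\le0.52(\rho^2+d^2+\zeta)+0.48\rho^2 .
\]
This proves the first claim. From \eqref{eq:first} we then get
$r^2\le0.775\rho^2+O(\zeta)$, and so
\[
\eta^2\le2\rho^2(\rho^2+r^2)/0.74\le4.8\rho^4+O(\zeta).
\]
The second claim follows from \eqref{eq:eta} and the identity
$\frac32(r+\eta)^2-2r^2=6\eta^2-\frac12(r-3\eta)^2$.
\end{proof}

Let $y=\|B(T_k-M,N-D_k)\|_F$. Applying \eqref{eq:sides} separately to the two
terms in the next lemma would lose the sharp constant. We use instead that
they draw on the same supply of terms.

\begin{lemma}\label{lem:side}
We have $\frac32(b^2+y^2)+c^2\le\frac32\rho^2(1+3d^2)$.
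\end{lemma}

\begin{proof}
Put $s=|T_k|/m$, $x=|M-T_k|/m$ and $z=1-s-x$. Apply Lemma~\ref{lem:count} with
$S=[t]-\{k\}$ and $q=d$, and then Cauchy--Schwarz:
\[
b^2+y^2\le sm\eps^2\|\bl(N-D_k)\|^2\le4\rho^2s(\sqrt z+d\sqrt x)^2
\le4\rho^2s(z+x/3)(1+3d^2).
\]
By \eqref{eq:len}, $c^2\le xm\eps^2\|\bl(D_k)\|^2\le4\rho^2sx$. The left side
of the lemma is thus at most $6\rho^2s(z+x)(1+3d^2)$, and
$s(z+x)=s(1-s)\le1/4$.
\end{proof}

\begin{lemma}\label{lem:miss}
We have $h^2\le3y^2+39\rho^4+O(\zeta)$.
\end{lemma}

\begin{proof}
Write $h^2=h_1^2+h_2^2$, where
\[
h_1=\|B(T_k,D_k-N)\|_F,\qquad h_2=\|B(T_k-M,N\cap D_k)\|_F .
\]
A column $j\in D_k$ has contribution $l_j^2g_0$, where $g_0=g(\bp_k(M),\bu)$.
By Lemma~\ref{lem:dom},
$g_0\|\bl(D_k)\|^2\ge0.8\ge0.8\|\bp_k\|^2\|\bl(D_k)\|^2$, so
$g_0\ge0.8\|\bp_k\|^2$. By \eqref{eq:sep}, the second competitor gains at
least $0.8h_1^2$. Thus $h_1^2=O(\zeta)$.

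Next let $V=\|\bv(N\cap D_k)\|^2$. Since $\bv=X^T\bu/\sigma$ and
$\sigma^2\ge0.99$, we have $1-V\le(b^2+d^2)/0.99$. The same formula shows that
$\bv(N\cap D_k)$ is proportional to $\bl(N\cap D_k)$, as is every row of
$B(:,N\cap D_k)$. By nonnegativity,
$B(i,N)\bv\ge\sqrt V\,\|B(i,N\cap D_k)\|$ for every $i$. The third competitor
therefore gains at least $(4V-3)h_2^2-3y^2$, which gives
\[
h_2^2\le3y^2+4(1-V)h_2^2+\zeta .
\]
By \eqref{eq:first} and Lemma~\ref{lem:corner}, the middle term is at most
$4(3.1\rho^2)^2/0.99+O(\zeta)\le39\rho^4+O(\zeta)$.
\end{proof}

\begin{lemma}\label{lem:total}
Let $e=\mu_B((M\times N)\bigtriangleup(T_k\times D_k))$ and
$R=\sqrt{3/8}\;\delta/(1-2\delta)$. Then $e\le R^2+O(\zeta)$.
\end{lemma}

\begin{proof}
We have $e=b^2+c^2+d^2+h^2$. Average the bounds on $h^2$ from \eqref{eq:first}
and Lemma~\ref{lem:miss}, and then apply Lemmas~\ref{lem:corner} and
\ref{lem:side}:
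\begin{align*}
e&\le\big[\tfrac32(b^2+y^2)+c^2\big]+\big[\tfrac32d^2-2r^2\big]
+19.5\rho^4+O(\zeta)\\
&\le\tfrac32\rho^2+(9.45+29+19.5)\rho^4+O(\zeta)\\
&\le\tfrac32\rho^2(1+40\rho^2)+O(\zeta).
\end{align*}
Since $\rho\le1/4$ and $2\rho(1-2\rho)^2\le4/27$,
\[
(1-2\rho)^{-2}-1=\frac{4\rho(1-\rho)}{(1-2\rho)^2}\ge40\rho^2 .
\]
Finally, $\frac32\rho^2/(1-2\rho)^2=R^2$.
\end{proof}

It remains to show that $\zeta$ is small at a maximizer of $f_A$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume \eqref{eq:nu}. For large $C$, $\nu$ is small enough that
Lemma~\ref{lem:noise} gives Assumption N. Let $k$, $e$ and $\zeta$ be as
above, and let $Q=T_k\times D_k$. For any matrix $Z$ and any pair $(M',N')$,
with $Q'=M'\times N'$,
\begin{equation}
f_Z(M',N')-\mu_Z(Q)=\mu_Z(Q'-Q)-\mu_Z(Q-Q')-4\,r(Z(M',N'))^2 .
\label{eq:center}
\end{equation}
The two masses on the right and $r(Z(M',N'))^2$ are squares of $1$-Lipschitz
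functions of $Z$. At $Z=B$ each is at most $\mu_B(Q'\bigtriangleup Q)$; for
the last one, this is because $B$ restricted to $Q'\cap Q$ has rank at most
one.

For $(M,N)$ and for each competitor, \eqref{eq:sides} gives
$\mu_B(Q'\bigtriangleup Q)\le e+\rho^2\le(\sqrt e+R)^2$. So for these four
pairs, replacing $B$ by $A$ changes \eqref{eq:center} by
$O(\nu(\sqrt e+R)+\nu^2)$. No competitor increases $f_A$, and $\mu_Z(Q)$
cancels when two pairs are compared. Hence $\zeta=O(\nu(\sqrt e+R)+\nu^2)$,
and Lemma~\ref{lem:total} becomes
\[
(\sqrt e-R)(\sqrt e+R)\le O\big(\nu(\sqrt e+R)+\nu^2\big).
\]
Either $\sqrt e+R\le\nu$, or we may divide by $\sqrt e+R>\nu$. In both cases
$\sqrt e\le R+O(\nu)$. By Lemma~\ref{lem:noise},
\[
\sqrt{\err_k(M,N)}\le\frac{\sqrt e+\nu}{\sqrt{1-O(\nu)}}\le R+O(\nu),
\]
and \eqref{eq:nu} completes the proof.
\end{proof}

\noindent{\bf Remark.} Randomness entered only through \eqref{eq:nu}. The
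bound $R+O(\nu)$ holds for every perturbation $E$ with small $\nu$, even an
adversarial one.

\section{Behavior of the maximizer on extremal corpora}
\label{sec:sharp}

In a {\em $p$-corpus}, each document independently receives topic $k$ with
probability $\tau_k>0$ and, independently of its topic, a length
$l\in\{1,\ldots,L-1\}$ with probability proportional to $l^{-p}$. The model of
\cite{BGV} is the case $p=1$. From now on, asymptotic statements keep the
topics and the $\tau_k$ fixed, and {\em with high probability} (w.h.p.) means
with probability tending to $1$.

By a {\em Zipf corpus} we mean a $1$-corpus with $L\to\infty$ and
$n/\log L\to\infty$. In that case
${\mathbb E}\,l^2/({\mathbb E}\,l)^2$ and
${\mathbb E}\,l^4/({\mathbb E}\,l^2)^2$ are $O(\log L)$. Chebyshev's
inequality and \eqref{eq:mcd} then give, in probability,
\begin{equation}
\bar l/L\to1/2,\qquad \|\bl(D_k)\|^2/\|\bl\|^2\to\tau_k,\qquad
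\|E\|_F/\|\bl\|\to0. \label{eq:zipf}
\end{equation}

We first show that the constant in the first term of Theorem~\ref{thm:main}
and the order of the second term are best possible.

\begin{theorem}\label{thm:sharp}
{\rm(a)} Let $m$ be a multiple of $8$ and let $0<\eta<1$. For all sufficiently
small $\delta>0$ there is a $(\delta/m)$-separable Zipf corpus in which,
w.h.p., every maximizer has $\min_k\err_k\ge(3/8-\eta)\delta^2$.

{\rm(b)} Let $m\ge2$ and $0<\eta\le1$. There is a sequence of $0$-separable
corpora with $\bar l\to1+m/\eta$ in which, w.h.p., every maximizer has
$\min_k\err_k\ge\eta/5$.
\end{theorem}

\begin{proof}
(a) First let $m=8$, $T_1=\{1,\ldots,4\}$, $T_2=\{5,\ldots,8\}$ and
$q=2(1-\eta)\eps$. Take
\[
\bp_1=\big(\tfrac{1-q}3,\tfrac{1-q}3,\tfrac{1-q}3,q,0,0,0,0\big),\qquad
\bp_2=\big(\eps,\eps,\eps,\eps,\tfrac14-\eps,\ldots,\tfrac14-\eps\big),
\]
with $(\tau_1,\tau_2)$ proportional to $(w_1,w_2)=(3,4(1-\eta))$.

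Put $\omega_k=\|\bl(N\cap D_k)\|^2/\|\bl(D_k)\|^2$. By \eqref{eq:zipf}, after
rescaling, $f_A(M,N)$ differs by a uniform $o(1)$ from
\[
F(M,\omega)=\max_{\|\bu\|=1}\sum_{k=1}^2\omega_kw_k\,g(\bp_k(M),\bu).
\]
This function is continuous and convex in $\omega\in[0,1]^2$. If it has a
unique maximizer among the pairs with $\omega\in\{0,1\}^2$, then that is its
unique maximizer overall, and the maximizers of $f_A$ converge to it. So it
suffices to maximize \eqref{eq:f} for the $8\times2$ matrix with columns
$\sqrt{w_k}\,\bp_k$.

At $\eps=0$ this matrix has two orthogonal blocks, of masses $1$ and $1-\eta$.
For small $\eps$, a maximizer must therefore contain column $1$ and rows
$1,2,3$, and no entry of the second block. Put
\[
a=1-q,\qquad y^2=4(1-\eta)\eps^2,\qquad b^2=3y^2,\qquad
h^2=3q^2=(1-\eta)b^2 .
\]
Column $1$ alone scores at most $a^2+h^2$. Both columns with rows $1,2,3$
score $a^2+b^2$. Both columns with rows $1,\ldots,4$ have the singular values
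of $\left(\begin{smallmatrix}a&b\\h&y\end{smallmatrix}\right)$, the smaller of
which is $y+O(\eps^2)$. They score
\[
a^2+b^2+h^2-3y^2+O(\eps^3)=a^2+h^2+O(\eps^3).
\]
The second choice is thus the unique maximizer for small $\eps$. It has
$\err_2\ge1$ and
\[
\err_1=\frac{b^2+h^2}{a^2+b^2}
=\tfrac3{16}(1-\eta)(2-\eta)\,\delta^2(1+O(\delta))
>(\tfrac38-\eta)\delta^2 .
\]
For larger $m$, split each term into $m/8$ equally likely copies. This
preserves $\delta$. The limiting objective is convex in the fraction of copies
of each term that is kept, so the same argument applies.

(b) Take a single topic, uniform on $T_1=[m]$. Take one document of length
$l\to\infty$ and $n_1=\lceil\eta l^2/m\rceil$ documents of length one. Then
$\bar l\to1+m/\eta$ and $\|A\|_F^2=(1+\eta+o(1))l^2/m$.

At a maximizer with dominant left singular vector $\bu$, no selected column
has negative contribution. A one-word document with term $i\in M$ contributes
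$4u_i^2-3$, and this is nonnegative for at most one $i$. So the maximizer
misses mass at least $(1-1/m-o(1))n_1$, and its error is at least
$\eta/4-o(1)$.
\end{proof}

We now turn to large $\delta$ and ask only that the maximizer have something
in common with a topic. Define the {\em overlap} of $(M,N)$ to be
\[
\max_k\frac{\mu_A((M\times N)\cap(T_k\times D_k))}
{\mu_A((M\times N)\cup(T_k\times D_k))}.
\]

\begin{theorem}\label{thm:break}
{\rm(a)} There are absolute constants $c_0,C>0$ such that, if $\delta<2/3$,
$\xi\ge1$ and $\bar l\ge C\xi^2m/(2-3\delta)^2$, then with probability at
least $1-\exp(-\xi^2)$ every maximizer has overlap at least
$c_0(2-3\delta)^2$.

{\rm(b)} If $2/3<\delta<1$, then for every sufficiently large $t$ there is a
$(\delta/m)$-separable Zipf corpus with $t$ topics in which, w.h.p., every
maximizer has overlap $O(t^{-1/2})$.
\end{theorem}

\begin{proof}
(a) Assume \eqref{eq:nu} and scale so that $\sigma_*=1$. For a maximizer
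$(M,N)$, let $x=|M|/m$ and $q=\max_k\|B(M\cap T_k,N\cap D_k)\|_F$. The part of
$B(M,N)$ inside the blocks has $2$-norm at most $q$. Lemma~\ref{lem:count}
with $S=[t]$ gives
\[
\|B(M,N)\|_2\le q+\eps\sqrt{|M|}\,\|\bl(N)\|
\le q+2\rho\sqrt x\big(\sqrt{1-x}+q\sqrt x\big)\le\rho+3q .
\]
The left side is at least $1-O(\nu)$ by Lemma~\ref{lem:noise}, and
$1-\rho\ge(2-3\delta)/2$. So for some $k$,
\[
\|A(M\cap T_k,N\cap D_k)\|_F\ge q-\nu\ge(2-3\delta)/6-O(\nu)\ge(2-3\delta)/7 .
\]
The denominator of the overlap is $O(1)$, again by Lemma~\ref{lem:noise}.

(b) Let $m=2t$, $T_k=\{k\}$ and $\tau_k=1/t$. Let $\bp_k(i)=\eps$ for $i\ne k$
and $\bp_k(k)=1-\delta+\eps$. Using \eqref{eq:zipf}, scale so that
$\|\bl(D_k)\|\to1$ and $\|E\|_F\to0$. The last $t$ rows with all the columns
score $\delta^2/4+o(1)$. Hence a maximizer $X=A(M,N)$ has
$\delta/2-o(1)\le\|X\|_2=O(1)$.

Fix $k$, and let $a=\|A(M\cap T_k,N\cap D_k)\|_F$ and $X'=A(M-T_k,N-D_k)$. The
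other two parts of $X$ each have norm at most $\eps\sqrt{2t}+o(1)\le t^{-1/2}$.
Therefore
\[
\|X\|_2\le\max(a,\|X'\|_2)+t^{-1/2}.
\]
Now $a\le1-\delta+\eps+o(1)$ and $1-\delta<\delta/2$. For large $t$ it follows
that $\|X'\|_2\ge\|X\|_2-t^{-1/2}$. By \eqref{eq:f}, passing from $X$ to $X'$
raises the objective by at least $3a^2-O(t^{-1/2})$. Thus $a^2=O(t^{-1/2})$,
whereas $\|X\|_F^2\ge1/9$.
\end{proof}

\section{Behavior under power-law document lengths}
\label{sec:power}

Biggs, Ghodsi and Vavasis remark that their proof extends to $0\le p<1$. They
leave the case $p>1$ open, noting that short documents then predominate and
that the theorem might be false. Theorem~\ref{thm:main} shows that what
matters is the second moment of the length, so the critical exponent is $3$.

\begin{lemma}\label{lem:power}
Consider a $p$-corpus with $p\le3$, and let $n,L\to\infty$ at arbitrary rates.
For every $k$, $\|\bl(D_k)\|^2/\sum_jl_j\to\infty$ in probability. If
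$\log n=o(L)$, then also $\max_{j\in D_k}l_j/\log n\to\infty$ in probability.
\end{lemma}

\begin{proof}
The length distribution is stochastically decreasing in $p$. If $p\le1$, a
length is therefore at least $L^{2/3}$ with probability at least $1/3-o(1)$.
So $\|\bl(D_k)\|^2=\Omega(nL^{4/3})$ w.h.p., while $\sum_jl_j\le nL$.

If $1<p\le2$, let $K=\min(L-1,n^{1/(p-1)})\to\infty$. By a union bound, w.h.p.\
no length exceeds $K\log K$. The sum of the lengths up to that size has mean
$O(nK^{2-p}\log^2K)$. Let $J=K/\log K$. The number of documents of $D_k$ with
length in $[J/2,J]$ is binomial, with mean of order
$nJ^{1-p}\ge(\log K)^{p-1}\to\infty$. Hence
$\|\bl(D_k)\|^2=\Omega(nK^{3-p}/\log^2K)$ w.h.p., and Markov's inequality
finishes this case.

If $2<p\le3$, then ${\mathbb E}\sum_jl_j=O(n)$. For each fixed $J$, the
documents of length at most $J$ give $\|\bl(D_k)\|^2=\Omega(n\log J)$ w.h.p.,
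with a constant independent of $J$. Let $J\to\infty$.

For the last claim, put $J=\min(L-1,n^{1/3})$. A length is at least $J/2$ with
probability $\Omega(J^{-2})$, and both $nJ^{-2}$ and $J/\log n$ tend to
infinity.
\end{proof}

\begin{theorem}\label{thm:power}
Consider a $p$-corpus, and let $n,L\to\infty$ at arbitrary rates.

{\rm(a)} If $p\le3$, $0<\alpha\le3/8$ and \eqref{eq:eps} holds, then w.h.p.\
every maximizer has $\min_k\err_k\le\alpha$.

{\rm(b)} If $p>3$, then for every $\alpha>0$, $t\ge1$ and $\gamma>1$ there is a
$0$-separable model in which, w.h.p., every maximizer has
$\min_k\err_k>\alpha$.
\end{theorem}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:main}, since $\bar l\to\infty$ by
Lemma~\ref{lem:power}.

For (b), take $t$ equally likely topics, each uniform on its own $m/t$ terms.
Let $\lambda<\infty$ be the second moment of the untruncated power law. That
law stochastically dominates the lengths for every $L$, so the weak law of
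large numbers applies uniformly in $L$. It gives
\[
\frac{AA^T}{n}\to\frac1t\sum_k\Big({\mathbb E}[l(l-1)]\,\bp_k\bp_k^T
+{\mathbb E}[l]\operatorname{diag}(\bp_k)\Big),
\]
with expectations taken under the untruncated law. The limit has $2$-norm
$\lambda/m$. By \eqref{eq:stable}, a maximizer has mass at most
$(1+o(1))\gamma\lambda n/((\gamma-1)m)$. Each block has mass at least
$|D_k|=(1+o(1))n/t$. So for every $k$,
\[
\err_k\ge\frac{(\gamma-1)m}{\gamma\lambda t}-1-o(1),
\]
which exceeds $\alpha$ if $m$ is chosen large enough.
\end{proof}

\section{On the heuristic maximization of $f(M,N)$}
\label{sec:heur}

Biggs, Ghodsi and Vavasis also ask whether {\tt ApproxRankOneSubmatrix} itself
identifies a topic. The obstacle they point out is an atypical seed. We show
that the answer is no even when the seed is exactly proportional to a topic.

Given $0<\psi<\pi/2$, call document $j$ {\em regular} if
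$\|E(:,j)\|\le\sin\psi\,\|B(:,j)\|$. A regular document is within angle $\psi$
of its topic. For fixed $\psi$, the irregular documents have total mass
$O(\|E\|_F^2)$ in both $A$ and $B$. In a $p$-corpus with $p\le3$,
Lemma~\ref{lem:power} and \eqref{eq:mcd} give, in probability,
\begin{equation}
\|E\|_F=o\big(\min_k\|B(:,D_k)\|_F\big). \label{eq:small}
\end{equation}

\begin{theorem}\label{thm:fail}
For every $0<\eps\le0.1$ there is an $\eps$-separable Zipf corpus, with
$m=t=3$ and $n=L$, on which w.h.p.\ {\tt ApproxRankOneSubmatrix} returns a pair
with $\min_k\err_k\ge1-\eps$.
\end{theorem}

\begin{proof}
Let $T_k=\{k\}$, $\tau_1=\eps^3$, $\tau_2=\tau_3$, and
\[
\bp_1=(1,0,0),\qquad\bp_2=(\eps,1-\eps,0),\qquad\bp_3=(\eps,0,1-\eps).
\]
The longest document of $D_1$ has norm $(1-o(1))L$. Applying \eqref{eq:mcd} to
each column, every document outside $D_1$ has norm at most
$(\|\bp_2\|+o(1))L$. Since $\|\bp_2\|<1$, the seed is a multiple of $\bp_1$.

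Take $\psi=30^\circ$. The other topics are more than $80^\circ$ from $\bp_1$,
so the first pass selects $D_1$ and otherwise only irregular documents. By
\eqref{eq:small}, $\bv$ has norm $o(1)$ outside $D_1$. Rows $2$ and $3$ vanish
on $D_1$, so they are rejected, and $M=\{1\}$.

The second pass selects every document that contains term $1$, and $\bv$
becomes proportional to row $1$. By \eqref{eq:zipf}, the masses of this row on
$D_1,D_2,D_3$ are asymptotically proportional to
$\tau_1,\eps^2\tau_2,\eps^2\tau_3$. Row $2$ is supported on $D_2$, so its
squared cosine with $\bv$ is at most $1/2+o(1)<3/4$. The same holds for row
$3$. Thus $M=\{1\}$ again, and nothing changes afterwards. The output misses
blocks $2$ and $3$, and the share of its mass in block $1$ tends to
$\eps/(1+\eps-\eps^3)<\eps$.
\end{proof}

For small $\eps$, this example satisfies the hypotheses of
\cite[Theorem 2]{BGV}. The damage is done by the second pass, which compares
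documents only on the surviving rows. This suggests {\em one-pass R1D}, in
which every round executes $\langle1\rangle$ and $\langle2\rangle$ just once.
A round then takes time linear in the size of the input. We need one geometric
fact.

\begin{lemma}\label{lem:angle}
If $\delta<1$, then $\|\bp_k([m]-T_k)\|\le\frac{\delta}{2-\delta}\|\bp_k\|$,
and the angle between any two topics is at least $2\arctan(1-\delta)$.
\end{lemma}

\begin{proof}
Let $s=|T_k|/m$ and $k'\ne k$. Let $\phi$ be the angle between $\bp_k$ and its
restriction to $T_k$. Let $\phi'$ be the angle between $\bp_{k'}$ and its
restriction to $[m]-T_k$. Separability and Cauchy--Schwarz give
\[
\tan\phi\le\frac{\delta\sqrt{s(1-s)}}{1-\delta(1-s)},\qquad
\tan\phi'\le\frac{\delta\sqrt{s(1-s)}}{1-\delta s}.
\]
The first denominator equals $s+(1-\delta)(1-s)\ge2\sqrt{(1-\delta)s(1-s)}$.
So $\tan\phi\le\delta/(2\sqrt{1-\delta})$, that is,
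$\sin\phi\le\delta/(2-\delta)$. The product of the two displayed bounds is
less than $1$, and the addition formula gives
\[
\tan(\phi+\phi')\le\frac{\delta(2-\delta)\sqrt{s(1-s)}}{1-\delta}
\le\frac{1-(1-\delta)^2}{2(1-\delta)}=\cot\big(2\arctan(1-\delta)\big).
\]
The two restrictions are orthogonal, so the angle between the topics is at
least $\pi/2-\phi-\phi'$.
\end{proof}

\begin{theorem}\label{thm:one}
Let $\gamma>1$ and $\delta<1-\sqrt\gamma+\sqrt{\gamma-1}$; for $\gamma=4$ this
reads $\delta<\sqrt3-1$. Consider a $p$-corpus with $p\le3$ and
$n,L\to\infty$. Run $t$ rounds of one-pass R1D, with either of the following
seeding rules:
\begin{itemize}
\item[\rm(i)] take a current column of greatest norm, assuming $\log n=o(L)$;
\item[\rm(ii)] draw a current column with probability proportional to its
squared norm, with no restriction on the rates of $n$ and $L$.
\end{itemize}
Then w.h.p.\ the $t$ output pairs can be indexed by the topics so that, for the
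original matrix $A$,
\[
\err_k(M_k,N_k)\le\Big(\frac{\delta}{2-\delta}\Big)^2+o(1)\quad
\mbox{for all }k,\qquad \|A-WH^T\|_F=o(\|A\|_F).
\]
\end{theorem}

Rule (i) is the rule of \cite{BGV}. Rule (ii) is the sampling scheme of
Frieze, Kannan and Vempala \cite{FKV}.

\begin{proof}
Let $\theta=\arcsin(\gamma^{-1/2})$, so that
$\tan(\theta/2)=\sqrt\gamma-\sqrt{\gamma-1}<1-\delta$. Choose $\psi>0$ with
\[
2\psi<\min\big(\theta,\;2\arctan(1-\delta)-\theta\big).
\]
By Lemma~\ref{lem:angle}, two regular documents make an angle less than
$\theta$ exactly when they have the same topic.

We show by induction that each round {\em finishes} a new topic: the regular
documents of finished topics are zero columns, and all other regular documents
are untouched.

First we check that the seed is w.h.p.\ a regular document of an unfinished
topic. Under rule (ii) this follows from \eqref{eq:small}, since downdating
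cannot increase the mass of the irregular documents. For rule (i), let
$l^*=\min_k\max_{j\in D_k}l_j$. By \eqref{eq:mcd} for one column, a long
document $j$ is irregular with probability $\exp(-\Omega(l_j))$. Since
$l^*/\log n\to\infty$ by Lemma~\ref{lem:power}, w.h.p.\ every irregular
document has length, and hence norm, less than $l^*/\sqrt m$. The longest
document of an unfinished topic is then regular and untouched, and its norm is
at least $l^*/\sqrt m$. So the seed is regular and nonzero, as required.

Let $k$ be the topic of the seed. Step $\langle1\rangle$ selects the regular
documents of $D_k$ and no other regular documents. Let $Z$ be the current
matrix with the columns outside $N$ set to zero, and let $\bl_k$ be $\bl$ with
the entries outside $D_k$ set to zero. By \eqref{eq:small},
\[
\|Z-\bp_k\bl_k^T\|_F=O(\|E\|_F)=o(\|\bl_k\|).
\]
Since $\bu^T\bp_k\ge\|\bp_k\|\cos\psi$, it follows that
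$\bv=\bl_k/\|\bl_k\|+o(1)$ in norm. Each row $i$ of $Z$ with $\bp_k(i)>0$
therefore makes an angle $o(1)$ with $\bv$, and step $\langle2\rangle$ accepts
it. So $M$ contains the support of $\bp_k$, and the downdate finishes topic
$k$. This completes the induction.

In this round, $M\times N$ has $A$-mass $(1+o(1))\|\bp_k\|^2\|\bl_k\|^2$. Every
nonzero entry in its symmetric difference with block $k$ lies in an irregular
column or in $([m]-T_k)\times D_k$. Lemma~\ref{lem:angle} and \eqref{eq:small}
now give the bound on $\err_k$. The rank-one term added to $WH^T$ is
$Z\bv\bv^T$ with the rows outside $M$ set to zero. It is within $o(\|\bl_k\|)$
of $\bp_k\bl_k^T$, and summing over $k$ proves the last claim.
\end{proof}

\noindent{\bf Remark 1.} Both constants are exact. Suppose each $\bp_k$ equals
$\eps$ off $T_k$ and is constant on $T_k$. The error bound is attained when
$|T_k|/m=(1-\delta)/(2-\delta)$. Two topics with $|T_k|=m/2$ make an angle of
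exactly $2\arctan(1-\delta)$, so beyond the stated threshold the first pass
merges their documents.

\medskip
\noindent{\bf Remark 2.} As $\gamma\to\infty$, the threshold tends to
$m\eps=1$. No method can go further, since at $\eps=1/m$ all topics may be the
uniform distribution. Already at $\gamma=4$, one pass separates the topics
under more noise than exact maximization tolerates, because $\sqrt3-1>2/3$.

\section{Conclusions}

For long documents, the worst-case error of the maximizer of \eqref{eq:f} is
$(3/8+o(1))(m\eps)^2$ as $m\eps\to0$, and its guaranteed overlap with a topic
disappears past $m\eps=2/3$. Recovery extends to power-law lengths exactly for
$p\le3$. The published heuristic can fail under arbitrarily small noise,
whereas its one-pass version recovers every topic.

Three questions remain. First, we have found the two ends of the worst-case
error curve, but not its exact value at intermediate $m\eps$. Second,
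Theorem~\ref{thm:power}(b) fixes $\gamma$ before the vocabulary size. Letting
$\gamma$ tend to $1$ as $m$ grows may permit shorter documents at the price of
a smaller $\eps$, and we do not know the best trade-off. Third,
Theorem~\ref{thm:one} is asymptotic for a fixed model. It would be useful to
have a finite-sample version that is uniform over models, as
Theorem~\ref{thm:main} is.

\end{document}
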